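# Fair Yet Predictable: What Post-Processing a Recommendation Matrix Must Leak

Claude

*Autonomous unpublished manuscript*

**Abstract** A recommendation matrix is called ε-fair if no function of a user's row predicts her sensitive attribute with balanced error at most ε. Edizel et al. introduced this notion and asked for the cheapest alteration that achieves it. We ask whether the altered matrix also resists a predictor that is trained on some users and tested on the others. In general it does not, even if the original recommendations were independent of the attribute.

For such inputs we prove that every post-processor, under every metric, either leaks the attribute or asymptotically gains nothing from knowing it. We then quantify the leak. For distinct rows and equally likely genders, reaching ε-fairness by changing a fraction τ ∈ [ε, 2ε] of the rows gives a learner that knows a fraction ρ of the labels an advantage of at least 2ρ(2ε − τ), and this bound is attained. For an arbitrary post-processor, a gain of Δ over its attribute-blind version forces a leak of exp(−O(Δ^{−2/3})). The exponent 2/3 is optimal.

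**Keywords:** Algorithmic bias; Recommender systems; Post-processing; Attribute inference

## 1 Introduction

Edizel, Bonchi, Hajian, Panisson and Tassa [6] measure the bias of a recommendation matrix by how well a sensitive attribute, say gender, can be predicted from its rows. They show that the best predictor is the *memory-based predictor* (MBP), which is computed from the genders of all users. Their algorithm, FaiRecSys, alters the matrix until the balanced error rate (BER) of the MBP reaches a threshold ε. They also evaluate a realistic predictor, a random forest that is trained on 60% of the users and tested on others.

One may expect a predictor that knows 60% of the genders to be weaker than one that knows them all. However, the MBP must give the same answer to all users who share a list, and it is scored on all of them. A trained predictor is scored only on users that it has not seen. If the holders of each list were chosen to be balanced, then the genders of some of them reveal the genders of the rest. In this paper we ask whether a better post-processor could avoid this effect, and at what price.

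### 1.1 Motivating example

The MovieLens dataset in [6] has 4331 men and 1709 women, all with distinct lists. At its highest fairness level, FaiRecSys gives each woman's list to two men and leaves the other 913 men unchanged. The BER of the MBP is then $\varepsilon=3418/8662\approx0.395$ [6, Lemma 4 and Section 5.2].

Suppose that each user is in the training set independently with probability $\rho=0.6$. Declare a test user to be a man if the user's list is unique, or if a woman in the training set has the same list. Otherwise declare the user to be a woman.

This rule is never wrong on a woman. It is wrong on a man only if he was moved and the woman whose list he received is outside the training set. Its BER is therefore
$$(1-\rho)\,\varepsilon\approx 0.158 .$$
This is well below the certified level of 0.395. It is also about half the BER of the random forest on the *unprocessed* matrix, which is between 0.29 and 0.32 [6, Table 2]. The rule never looks at which movies were recommended, so everything that it exploits was put there by the post-processing.

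### 1.2 Paper contributions and roadmap

We show that the effect is a property of the fairness constraint, whichever algorithm enforces it.

1. An explicit learner succeeds on every ε-fair matrix that has more than $(1-2\varepsilon)N$ distinct rows, where $N$ is the number of users (Theorem 1). For equally likely genders, this gives the exact trade-off between fairness, leak and the number of affected users. Avoiding the leak doubles the price of fairness (Theorem 2).
2. There are learners that succeed on every matrix that is noticeably fairer for the true genders than for random ones (Theorem 3). Hence, on unbiased inputs, a post-processor that does not leak may as well be given random genders (Corollary 1).
3. The dependence $\exp(-\Theta(\Delta^{-2/3}))$ in Theorem 3 is optimal for every gender ratio (Theorem 4). On a natural input it is also the trade-off between leak and the number of replaced items (Theorem 5).

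Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 presents the results. All proofs are collected in Appendix A.

## 2 Related work

Fairness as unpredictability is due to Feldman et al. [7]. The matrix formulation, the MBP and the two metrics used below are from [6].

It is known that particular repair methods leak. The closest work is that of Johansson [10]. He showed that projection-based concept removal places instances near instances of the opposite label, even when the data were independent of the label. He also proved that a leave-one-out nearest-centroid classifier fails after mean projection. A recent study [9] describes the same reversal between the training and test halves of a sample. Ferry et al. [8] showed experimentally that knowing that a classifier is fair helps to reconstruct the sensitive attributes. In data publishing, related attacks exploit the minimality of an anonymization [13] or background knowledge about other records [12].

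These works analyze given methods or given releases. Our bounds hold for all post-processors, and they are matched by constructions that withstand all learners. We are not aware of earlier trade-offs of this kind.

Several of our tools are classical. Guessing the label that has been seen less often is the strategy of Blackwell and Hodges [3] against balanced clinical trials. Turning a distinguisher into a predictor is Yao's argument [14], which gives the case $\rho=1$ of Theorem 3. For $\rho<1$ we use one-sided polynomial approximation, as in the study of bounded independence [1, 2, 4]. We build the polynomial by Fourier mollification followed by Taylor expansion [5, 11]. Conditioning on a parity is the standard example of bounded independence.

## 3 Problem statement

We follow the notation of [6]. There is a set $U$ of $N$ users, listed in a fixed order, and a set $I$ of items. A recommendation matrix $C\in\{0,1\}^{U\times I}$ has $k$ ones in each row. The vector $\mathbf b\in\{0,1\}^U$ marks $b_1$ "women" by 1 and $b_0$ "men" by 0. The BER of a prediction is the average of its error rates on men and on women. The matrix is *ε-fair* if every function of the row has BER greater than ε.

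The distance between matrices is $\mathrm{dist}(C,C')=\sum_u\mu(C(u,\cdot),C'(u,\cdot))$, where $\mu$ is a metric on rows. The metric $\mu_1(\mathbf y,\mathbf z)=\mathbb 1[\mathbf y\ne\mathbf z]$ counts affected users. The metric $\mu_2(\mathbf y,\mathbf z)=\frac12\|\mathbf y-\mathbf z\|_1$ counts replaced items.

Fix $p\in(0,1)$, let $q=1-p$, and put
$$\xi_u=\frac{b(u)-p}{2pq},\qquad \xi(S)=\sum_{u\in S}\xi_u .$$
A score $h_u\in[-1,1]$ stands for predicting "woman" with probability $(1+h_u)/2$. If $p=b_1/N$, then the expected BER of this prediction satisfies
$$1-2\,BER=\frac1N\sum_{u\in U}\xi_uh_u. \tag{1}$$

**Definition 1** A *class* of $C$ is a maximal set of users with the same row. We write $K(C)$ for the number of classes. The *memory advantage* is
$$\delta(C,\mathbf b)=\frac1N\sum_{S}|\xi(S)|,$$
where the sum is over the classes.

By Eq. (1), if $p=b_1/N$ then $C$ is ε-fair iff $\delta(C,\mathbf b)<1-2\varepsilon$. This restates [6, Theorem 2]. Next, we define trained predictors.

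**Definition 2** A *learner* $L$ receives a matrix $C$, a target user $u$, a set $T\subseteq U\setminus\{u\}$ and the labels $\mathbf b|_T$. It returns a score $h_u\in[-1,1]$. Let $T$ contain each user other than $u$ independently with probability $\rho\in(0,1]$. The *advantage* of $L$ is
$$\mathrm{adv}(L;C,\mathbf b)=\frac1N\sum_{u\in U}\xi_u\,\mathbb E_T[h_u].$$

Thus, for $p=b_1/N$, the learner's held-out BER is $(1-\mathrm{adv})/2$.

Our attacks apply to every pair $(C,\mathbf b)$. To isolate the harm done by post-processing, we state the trade-offs for inputs that carry no information on gender.

**Definition 3** In the *unbiased model*, $C$ is fixed and the labels $b(u)$ are independent Bernoulli($p$) variables. A *post-processor* is a randomized map from $(C,\mathbf b)$ to a recommendation matrix $C'$. Its *leak* is
$$\sup_L\ \mathbb E\,\mathrm{adv}(L;C',\mathbf b),$$
where $L$ may depend on $C$ and on the post-processor. A post-processor is *blind* if it ignores $\mathbf b$.

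A blind post-processor has leak 0.

When $0<b_1<N$, replacing $p$ by $b_1/N$ changes $\xi$ by $N|b_1/N-p|/(2pq)$ in $\ell_1$-norm. In the unbiased model it therefore changes $\delta$ and adv by $O(N^{-1/2})$ in probability. We consider sequences of inputs and post-processors with $N\to\infty$ and all other parameters fixed, so this difference is immaterial.

For $\varepsilon\in(0,\frac12)$, such a sequence *attains* ε if, for every $\zeta>0$, its output is $(\varepsilon-\zeta)$-fair with probability tending to 1. Equivalently, $\Pr[\delta(C',\mathbf b)>1-2\varepsilon+\zeta]\to0$ for every $\zeta>0$. Since $\delta$ is bounded, this implies
$$\mathbb E\,\delta(C',\mathbf b)\le1-2\varepsilon+o(1). \tag{2}$$
The *price* is $\mathbb E\,\mathrm{dist}(C,C')/N$ under $\mu_1$, and $\mathbb E\,\mathrm{dist}(C,C')/(kN)$ under $\mu_2$.

**Problem 1 (Least leak)** Given a sequence of inputs and a metric, find $\Gamma(\varepsilon,\tau)$. This is the infimum of the upper limit of the leak, over all post-processors that attain ε at price at most $\tau+o(1)$.

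## 4 Analysis and algorithms

### 4.1 Learning from many distinct rows

Let $\eta_v=2b(v)-1$. For a target in a class $S$ of size $s$, let $W=\sum_{v\in S\cap T}\eta_v$. We use two learners that vote against the labeled members of the class:
$$L_1:\ h_u=-\frac{W+\rho(q-p)}{s},\qquad\qquad L_2:\ h_u=-\frac{2W}{s}\ \text{ clipped to }[-1,1].$$

**Theorem 1** *For every $C$ and $\mathbf b$,*
$$\mathrm{adv}(L_1;C,\mathbf b)\ \ge\ \rho\left(\frac{K(C)}N-\delta(C,\mathbf b)\right).$$
*If $p=\frac12$, then $L_2$ satisfies the same inequality with $2\rho$ in place of $\rho$.*

For a given number of distinct lists, the guarantee for the learner improves as the matrix becomes fairer.

### 4.2 Planting classes

To show that our bounds are tight, we need post-processors whose leak can be bounded against all learners. Let $\pi$ be a distribution on $\{0,1\}^s$ under which each coordinate has mean $p$. Algorithm 1 forms classes whose labels follow $\pi$.

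**Algorithm 1** Plant

*Input:* $C$, $\mathbf b$, $\pi$, and $\alpha,\beta\ge0$ with $\alpha+\beta\le1$.

1. Create $N$ seats. Declare $R=\lceil N^{2/3}\rceil$ of them *spare*, and let $N'=N-R$.
2. From the non-spare seats, form $\lfloor\alpha N'/s\rfloor$ *blocks* of size $s$ and $\lfloor\beta N'\rfloor$ *solo* seats. All other seats, including the spare ones, form the *pool*.
3. Independently label each block according to $\pi$, and each other non-spare seat by a Bernoulli($p$) bit. Let $X$ be the number of ones drawn.
4. If $0\le b_1-X\le R$, label the first $b_1-X$ spare seats 1 and the others 0, and seat the users by a uniformly random label-preserving bijection. Otherwise, seat them arbitrarily.
5. Take the blocks, the solo seats and the pool as classes. Give them distinct rows, by a rule that depends only on $C$ and on this partition of $U$.

Let $m(s)$ be the expectation of $|\xi(S)|$ for $s$ independent Bernoulli($p$) labels. Since $\mathbb E|\xi_u|=1$ and $\mathbb E\xi_u^2=1/(4pq)$,
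$$m(1)=1,\qquad m(s)\le\min\left\{s,\sqrt{s/(4pq)}\right\}. \tag{3}$$

Let $m_\pi$ be the expectation of $|\xi(S)|$ when the labels follow $\pi$. Let $\ell_\pi$ be the largest value of $\mathbb E_{\pi,T}[\xi_u\,h(T,\mathbf b|_T)]$ over coordinates $u$ and functions $h$ with values in $[-1,1]$. Here $T$ contains each of the other $s-1$ coordinates independently with probability $\rho$.

**Lemma 1** *In the unbiased model, the output of Algorithm 1 satisfies*
$$\frac{K(C')}N\to\beta+\frac\alpha s,\qquad \delta(C',\mathbf b)\to\beta+\frac{\alpha\, m_\pi}s\ \text{ in probability},$$
*and its leak is at most $\alpha\ell_\pi+o(1)$.*

### 4.3 The exact trade-off with respect to $\mu_1$

We now consider inputs with distinct rows, which is the typical case in [6].

**Theorem 2** *Assume that the input rows are distinct and that $\mu=\mu_1$.*

*(1) For every $p$, we have $\Gamma(\varepsilon,\tau)\ge\rho(2\varepsilon-\tau)$ and $\Gamma(\varepsilon,2\varepsilon)=0$.*

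*(2) If $p=\frac12$, then ε cannot be attained at a price $\tau<\varepsilon$, and*
$$\Gamma(\varepsilon,\tau)=2\rho\,(2\varepsilon-\tau)\qquad\text{for }\varepsilon\le\tau\le2\varepsilon .$$

The price of fairness without a leak is therefore $2\varepsilon$, whatever the gender ratio. It is achieved by giving one common list to an arbitrary set of $2\varepsilon N$ users.

For $p=\frac12$ the cheapest fair matrices cost half as much, but they admit a held-out BER of at most $\frac12-\rho\varepsilon+o(1)$. This is below the certified level ε once $\varepsilon>1/(2+2\rho)$.

### 4.4 Extending the analysis to a general metric

Under other metrics, a cheap solution need not have many classes, and Theorem 1 may say nothing. We need a benchmark that does not depend on the metric.

**Definition 4** The *chance level* of $C$ is
$$\delta^*(C)=\frac1N\sum_S m(|S|),$$
which is its expected memory advantage for fresh random labels. The *gain* of a post-processor is $\mathbb E[\delta^*(C')-\delta(C',\mathbf b)]$. Its *blind twin* is the same post-processor, run on an independent copy of $\mathbf b$.

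The twin's output has the same distribution as $C'$, so it has the same price under every metric. Its expected memory advantage for the true labels is $\mathbb E\,\delta^*(C')$. The gain thus measures the fairness that the post-processor obtains by looking at the true genders.

**Theorem 3** *For every $p$ there is a constant $A$ with the following property. For all $\rho,\Delta\in(0,1]$ there is a learner $L$ such that, for every $C$ and $\mathbf b$,*
$$\mathrm{adv}(L;C,\mathbf b)\ \ge\ (\rho/2)^{A\Delta^{-2/3}}\,\big(\delta^*(C)-\delta(C,\mathbf b)-\Delta\big).$$
*For $\rho=1$ there is a learner whose advantage always equals $\delta^*(C)-\delta(C,\mathbf b)$.*

The bound does not depend on $N$. The learner looks only at the target's class, and it needs no knowledge of how the matrix was produced.

**Corollary 1** *Fix any $\rho>0$ and any sequence of inputs. If a post-processor attains ε in the unbiased model and its leak tends to 0, then its blind twin also attains ε. Hence, under every metric, the least price of fairness with vanishing leak equals the least price of blind fairness.*

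The rate in Theorem 3 cannot be improved.

**Theorem 4** *Fix $p,\rho\in(0,1)$ and assume that the input rows are distinct. Among post-processors with gain at least $\Delta-o(1)$, the infimum of the upper limit of the leak is $\exp(-\Theta(\Delta^{-2/3}))$ as $\Delta\to0$.*

The extremal post-processors do not balance their classes. For $p=\frac12$ they use classes of even size $s$, and control only the *parity* of the number of women in each. This lowers $\mathbb E|\xi(S)|$ by an amount of order $s^{-1/2}$, which is $s^{-3/2}$ per user. A learner can exploit it only if it sees all $s-1$ classmates of the target.

### 4.5 The trade-off with respect to $\mu_2$

Theorem 4 compares a post-processor with its own twin. The same rate governs Problem 1 itself when the users' tastes are independent. Let $I=\{0,1\}^U$, and let $C(u,i)=i_u$. Then $k=|I|/2$, and a random item is recommended to the users independently.

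**Theorem 5** *For this input, let $\mu=\mu_2$ and $p=\frac12$, and fix $\varepsilon\in(0,\frac12)$ and $\rho\in(0,1)$. Then $\Gamma(\varepsilon,\varepsilon)=0$, and*
$$\Gamma(\varepsilon,\varepsilon-\Delta)=\exp\big(-\Theta(\Delta^{-2/3})\big)\qquad\text{as }\Delta\to0^+ .$$

This input has distinct rows, so Theorem 2 applies to it as well. Under both metrics, any saving over the blind price causes a leak. The leak is linear in the saving under $\mu_1$, while under $\mu_2$ it can be smaller than every power of the saving.

## 5 Conclusions

A certificate of ε-fairness does not bound the held-out error of a trained predictor. On unbiased inputs, any fairness gained by consulting the sensitive attribute can be turned into a prediction of that attribute. We determined the conversion rate exactly for $\mu_1$ with equally likely genders, and up to the constant in the exponent in general. The results also suggest a simple audit: compute $\delta^*$ along with $\delta$. If $\delta$ is substantially smaller, then the matrix leaks.

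Two questions remain open. One is the exact curve in Theorem 2 for $p\ne\frac12$. The other is the optimal trade-off for biased inputs, where Theorems 1 and 3 still hold but the retained lists carry information of their own.

## A Proofs

For a learner and a class $S$, write $a(S)=\sum_{u\in S}\xi_u\,\mathbb E_T[h_u]$. The advantage is then $\frac1N\sum_S a(S)$.

### A.1 Proof of Theorem 1

Fix a class $S$ of size $s$, and let $z=\sum_{v\in S}\eta_v$. For the target $u$ we have $\mathbb E_TW=\rho(z-\eta_u)$.

The scores of $L_1$ lie in $[-1,1]$ because $|W|\le s-1$. For both genders, $\xi_u(\eta_u-q+p)=1$. Using $|z|\le s$, we get
$$a(S)=\frac\rho s\sum_{u\in S}\xi_u(\eta_u-q+p-z)=\rho\Big(1-\frac{z\,\xi(S)}s\Big)\ge\rho\,(1-|\xi(S)|).$$
Summing over the classes proves the first claim.

Now let $p=\frac12$, so that $\xi=\eta$. We must show that $L_2$ has $a(S)\ge2\rho(1-|z|)$. Let $S$ contain $x$ women and $y$ men. By symmetry, assume that $z=x-y\ge0$. Then $W\ge-y\ge-s/2$, so
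$$h_u=-\frac{2W}s+g(W),\qquad g(w)=\max\Big\{\frac{2w}s-1,\,0\Big\}.$$
The linear term contributes
$$2\rho\Big(1-\frac{z^2}s\Big)=2\rho(1-z)+\frac{4\rho zy}s$$
to $a(S)$. It remains to show that $g$ contributes at least $-4\rho zy/s$.

If $z=0$, then $W\le s/2$ and $g(W)=0$. If $y=0$, the contribution is nonnegative. Otherwise, let $G_1$ and $G_0$ be the values of $\mathbb E_T\,g(W)$ for a female and a male target, respectively. The multisets of classmates' labels in these two cases differ in one label. That label is observed with probability $\rho$, and it then changes $g(W)$ by at most $4/s$. Hence $G_0-G_1\le4\rho/s$. Since $G_1\ge0$ and $z\ge1$, the contribution is
$$xG_1-yG_0\ \ge\ y(G_1-G_0)\ \ge\ -\frac{4\rho y}s\ \ge\ -\frac{4\rho zy}s.\qquad\square$$

### A.2 Proof of Lemma 1

The claim on $K(C')$ is immediate. The variable $b_1-X$ has mean $pR$ and variance $O(N)$. By Chebyshev's inequality, the test in Step 4 fails with probability $O(N^{-1/3})$.

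When the test succeeds, each user's gender equals the label of the seat. By the law of large numbers, the blocks contribute $\alpha m_\pi/s+o(1)$ to $\delta$ and the solo seats contribute $\beta+o(1)$, in probability. The pool contributes $O((\sqrt N+R)/N)$ in probability. This proves the claim on $\delta$.

To bound the leak, condition on $b_1$ and on the seat labels, and suppose that the test succeeds. Then $\mathbf b$ is uniform among the vectors of weight $b_1$. Each bijection between users and seats is label-preserving for exactly one such vector, and all these vectors admit equally many label-preserving bijections. The seating is therefore uniform over all bijections.

Consequently, outside an event of probability $o(1)$, the algorithm can be coupled to agree with the following experiment.

- Draw the non-spare labels as in Step 3, and independently draw $B\sim\mathrm{Bin}(N,p)$.
- Label the spare seats as in Step 4, using $B-X$ clipped to $[0,R]$.
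- Seat the users by an independent uniform bijection, and give each user the label of the seat.

Since $|\xi_uh_u|$ is bounded, it suffices to bound the expected advantage in this experiment. Condition on the seating. This fixes $C'$ and does not affect the distribution of the labels.

Consider a target $u$ in a non-spare seat. Let $V$ be its block if it has one, and its own seat otherwise. Reveal to the learner all labels outside $V$. They are determined by the non-spare labels outside $V$ and by $B-X_V$, where $X_V\le s$ is the number of ones in $V$.

The distribution of $B$ is unimodal, and its largest atom is $O(N^{-1/2})$. A shift by at most $s$ therefore moves it by $O(s/\sqrt N)$ in total variation. Up to this error, the labels outside $V$ are independent of those inside $V$. Hence $\mathbb E[\xi_uh_u]\le\ell_\pi+o(1)$ if $V$ is a block, and $\mathbb E[\xi_uh_u]\le o(1)$ otherwise. Both bounds are uniform over learners and targets. The spare seats add $O(R/N)$ to the advantage, so the leak is at most $\alpha\ell_\pi+o(1)$. □

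### A.3 Proof of Theorem 2

Unchanged users lie in different classes, so $K(C')\ge N-\mathrm{dist}(C,C')$. Take expectations in Theorem 1 and apply Eq. (2). The leak is at least $\rho(2\varepsilon-\tau)-o(1)$, and for $p=\frac12$ it is at least $2\rho(2\varepsilon-\tau)-o(1)$.

At least $2K(C')-N$ classes are singletons. For $p=\frac12$ each of them adds $1/N$ to $\delta$, so $\delta(C',\mathbf b)\ge1-2\,\mathrm{dist}(C,C')/N$. Eq. (2) then forces $\tau\ge\varepsilon$.

For the upper bounds, run Algorithm 1 with $\beta=1-2\varepsilon$, and give each class the original row of its first user. Then $\mathrm{dist}(C,C')=N-K(C')$. By Lemma 1, the choice $\alpha=0$ attains ε at price $2\varepsilon+o(1)$ with vanishing leak.

For $p=\frac12$, let $\pi$ be uniform on $\{01,10\}$, so that $m_\pi=0$ and $\ell_\pi=\rho$. Take $\alpha=2(2\varepsilon-\tau)$. Then $\alpha+\beta\le1$ because $\tau\ge\varepsilon$. By Lemma 1, the algorithm attains ε, its price tends to $1-\beta-\alpha/2=\tau$, and its leak is at most $2\rho(2\varepsilon-\tau)+o(1)$. □

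### A.4 Proof of Theorem 3

Fix a set $S$ of $s$ users. In this subsection, $\mathbb E$ without a subscript refers to independent Bernoulli($p$) labels on $S$, and polynomials are polynomials in these labels. We first approximate $|\xi(S)|$ from below.

**Lemma 2** *There is a constant $A_1=A_1(p)$ such that, for all integers $s,n\ge1$, some polynomial $P$ of degree at most $\min\{2n,s\}$ satisfies $P\le|\xi(S)|$ everywhere and*
$$\mathbb E\big[|\xi(S)|-P\big]\le A_1\sqrt s/n .$$

*Proof* If $2n\ge s$, take $P=|\xi(S)|$, since every function on $\{0,1\}^S$ has degree at most $s$. Assume that $2n<s$. Below, $c_0,\dots,c_3$ are absolute constants. Let
$$\kappa(x)=c_0\Big(\frac{\sin(x/4)}x\Big)^4,\qquad \psi(x)=\frac{x-\sin x}{x^3}=\frac12\int_0^1(1-t)^2\cos(tx)\,dt,$$
where $c_0$ makes $\kappa$ a probability density. Both functions are Fourier transforms of integrable functions supported on $[-1,1]$. Hence all their derivatives are bounded by one constant. Moreover, $\psi$ lies between two positive multiples of $1/(1+x^2)$.

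Let $F_0(x)=\int|x-y|\,\kappa(y)\,dy$, so that $F_0''=2\kappa$. Since $\kappa$ is even and $\kappa(y)=O(y^{-4})$,
$$0\le F_0(x)-|x|=2\int_{|x|}^\infty(y-|x|)\,\kappa(y)\,dy\le\frac{c_1}{1+x^2}.$$
For suitable $c_2$ and $c_3$, the function $F=F_0-c_2\psi$ therefore satisfies
$$0\le|x|-F(x)\le\frac{c_3}{1+x^2},\qquad |F^{(j)}|\le c_3\ \text{ for all }j\ge2.$$
Let $G$ be the Taylor polynomial of $F$ at 0 of degree $2n-1$, minus $c_3x^{2n}/(2n)!$. By Taylor's theorem,
$$0\le|x|-G(x)\le\frac{c_3}{1+x^2}+\frac{2c_3\,x^{2n}}{(2n)!}. \tag{4}$$

Put $Z=\sum_{u\in S}(b(u)-p)=2pq\,\xi(S)$, and set
$$\theta=\tfrac12\sqrt{n/s},\qquad P=\frac{G(\theta Z)}{2pq\,\theta}.$$
By Eq. (4), $P\le|\xi(S)|$. The variable $Z$ takes values in a translate of the integers, and its atoms are $O_p(s^{-1/2})$. Thus
$$\mathbb E\,\frac1{1+\theta^2Z^2}\le O_p(s^{-1/2})\Big(2+\int_{\mathbb R}\frac{dz}{1+\theta^2z^2}\Big)=O_p(n^{-1/2}).$$

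Let $Z'$ be an independent copy of $Z$. Then $Z-Z'$ is a sum of $s$ independent symmetric variables bounded by 1. Jensen's inequality and a termwise comparison with Gaussian moments give
$$\mathbb EZ^{2n}\le\mathbb E(Z-Z')^{2n}\le \frac{s^n(2n)!}{2^nn!}.$$
Hence $\mathbb E(\theta Z)^{2n}/(2n)!\le(n/8)^n/n!\le(e/8)^n$.

At $x=\theta Z$, the right-hand side of Eq. (4) thus has expectation $O_p(n^{-1/2})$. Dividing by $2pq\,\theta$ gives $O_p(\sqrt s/n)$. □

Next, we show that a small multiple of any polynomial with mean zero can be realized as the contribution $a(S)$ of a learner.

**Lemma 3** *Let $Q$ have degree at most $d$, where $1\le d\le s$, and let $\mathbb EQ=0$. Suppose that $\lambda\ge0$ satisfies*
$$\lambda\,\mathbb E|Q|\,\Big(\frac{es}{pq\rho d}\Big)^d\le1 .$$
*Then there is a learner with $a(S)=\lambda Q(\mathbf b|_S)$ for every $\mathbf b$.*

*Proof* The products $\xi_J=\prod_{v\in J}\xi_v$ form an orthogonal basis, with $\mathbb E\xi_J^2=(4pq)^{-|J|}$. Write $Q=\sum_{1\le|J|\le d}c_J\xi_J$. Since $4pq|\xi_v|\le2$,
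$$|c_J|=(4pq)^{|J|}\,\big|\mathbb E[Q\xi_J]\big|\le2^d\,\mathbb E|Q|.$$
Assign each set $J$ to its last user, and define
$$h_u=\lambda\sum_{J:\ \max J=u}c_J\prod_{v\in J\setminus\{u\}}\frac{\xi_v\,\mathbb 1[v\in T]}{\rho}.$$
This score uses only observed labels. The factors in each product are independent over the choice of $T$, with expectations $\xi_v$. Hence $a(S)=\lambda Q$.

There are at most $(es/d)^d$ sets $J$. Each factor has absolute value at most $1/(2pq\rho)$, a number greater than 1. The assumption on $\lambda$ therefore gives $|h_u|\le1$. □

We now prove the theorem. We may assume that $A_1\ge1/\sqrt{4pq}$. Let $D=(4A_1/\Delta)^{2/3}$, and take any $\lambda$ with $0<\lambda\le(e^{-6}pq\rho)^D$. For each class size $s$, we construct scores such that, for every labeling,
$$a(S)\ge\lambda\,\big(m(s)-|\xi(S)|-\Delta s\big). \tag{5}$$

If $\sqrt s\ge A_1/\Delta$, then $m(s)\le\Delta s$ by Eq. (3), and the scores $h_u=0$ suffice.

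Otherwise, let
$$n=\Big\lceil \frac{A_1}{\Delta\sqrt s}\Big\rceil\le\frac{2A_1}{\Delta\sqrt s},\qquad d=\min\{2n,s\}.$$
Take $P$ from Lemma 2, and let $Q=\mathbb EP-P$. Since $\mathbb E[|\xi(S)|-P]\le\Delta s$, we have
$$Q\ge m(s)-\Delta s-|\xi(S)|$$
and
$$\mathbb E|Q|\le2\,\mathbb E|P|\le2(m(s)+\Delta s)\le4s\le D^3\le e^{3D}.$$

The choice of $n$ gives $d^2s\le D^3$. As $d\le s$, it follows that $d\le D$. The inequality $\ln(ex)\le3x^{1/3}$ also gives
$$d\ln(es/d)\le3(d^2s)^{1/3}\le3D.$$
Altogether,
$$\mathbb E|Q|\,\Big(\frac{es}{pq\rho d}\Big)^d\le e^{6D}(pq\rho)^{-D}\le\frac1\lambda .$$
Lemma 3 now yields Eq. (5).

With $A=(4A_1)^{2/3}\log_2(e^6/(pq))$, the value $\lambda=(\rho/2)^{A\Delta^{-2/3}}$ is allowed. Summing Eq. (5) over the classes proves the first claim.

For $\rho=1$, reveal the labels of $S$ in order, and consider the Doob martingale of $Q=m(s)-|\xi(S)|$. Its increment at $u$ has conditional mean zero. It therefore equals $\xi_uh_u$, where $h_u$ depends only on the earlier labels. Since $Q$ is 1-Lipschitz in $\xi_u$, we have $|h_u|\le1$. The increments sum to $Q$, so these scores give $a(S)=m(s)-|\xi(S)|$. □

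### A.5 Proof of Corollary 1

Fix $\Delta\in(0,1]$, and let $\lambda=(\rho/2)^{A\Delta^{-2/3}}$. Let $\mathcal E$ be the event that $\delta^*(C')\ge1-2\varepsilon+3\Delta$. A learner can tell from $C'$ whether $\mathcal E$ holds. Let it use the scores of Theorem 3 in that case, and the score 0 otherwise.

With probability $1-o(1)$ we have $\delta(C',\mathbf b)\le1-2\varepsilon+\Delta$. The leak is thus at least $\lambda\Delta\Pr[\mathcal E]-o(1)$, and so $\Pr[\mathcal E]\to0$.

The twin's output $C''$ has the same distribution as $C'$ and is independent of $\mathbf b$. Given $C''$, the variable $\delta(C'',\mathbf b)$ is a sum of independent terms, one for each class. Its mean is $\delta^*(C'')$ and its variance is at most $1/(4pqN)$. Hence $\delta(C'',\mathbf b)\le1-2\varepsilon+4\Delta$ with probability $1-o(1)$. Since $\Delta$ was arbitrary, the twin attains ε.

The last claim follows because the twin has the same price, and blind post-processors have leak 0. □

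### A.6 Proof of Theorem 4

Apply Theorem 3 with $\Delta/2$ and take expectations. A gain of at least $\Delta-o(1)$ forces a leak of at least
$$\frac\Delta2\,(\rho/2)^{A(2/\Delta)^{2/3}}-o(1).$$
This is the required lower bound.

For the upper bound, assume by symmetry that $p\le\frac12$. Call $s$ *admissible* if $sp$ is within $\frac14$ of an integer. Any $\lceil1/p\rceil+1$ consecutive integers include an admissible one.

**Lemma 4** *There is a constant $c=c(p)>0$ such that, for every sufficiently large admissible $s$, some distribution $\pi$ on $\{0,1\}^s$ has all coordinate means equal to $p$ and satisfies*
$$m(s)-m_\pi\ge c/\sqrt s,\qquad \ell_\pi\le\rho^{ps}/p .$$

*Proof* Write $sp=(1-\phi)j+\phi j'$, where $j$ is an integer, $j'=j\pm1$ and $0\le\phi\le\frac14$.

Independent Bernoulli($p$) labels can be generated in two steps. First, mark each coordinate independently with probability $2p$. Then give the marked coordinates uniformly random bits, and the others 0. Let $r$ be the number of marks and $Y$ the number of ones.

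Call $r$ *typical* if $|r-2ps|\le\sqrt s$. By Chebyshev's inequality, this has probability at least $\frac34$. For large $s$, a typical $r$ satisfies $r\ge ps+1\ge2$. Define $\pi$ by the same two steps, with one change: when $r$ is typical, condition the marked bits on $Y\equiv j\pmod2$.

Any $r-1$ of the marked bits remain uniform, so each coordinate has mean $p$. Now fix a target $u$, and condition on the marks and on $T$. The labels on $T\cup\{u\}$ have the same distribution as in the independent case, unless $r$ is typical and all marks lie in $T\cup\{u\}$. This exception has probability at most $\rho^{ps}$. In the independent case $\mathbb E[\xi_uh]=0$, and we always have $|\xi_uh|\le1/(2p)$. Hence $\ell_\pi\le\rho^{ps}/p$.

Next, fix a typical $r$ and let $Y\sim\mathrm{Bin}(r,\frac12)$. The conditioning multiplies the distribution of $Y$ by $1+(-1)^{Y-j}$. For any function $f$,
$$\sum_y(-1)^y\binom ry f(y)=\sum_y(-1)^y\binom{r-2}y\big(f(y)-2f(y+1)+f(y+2)\big).$$
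For $f(y)=|y-j|$, the second difference is 2 at $y=j-1$ and 0 elsewhere. Therefore
$$\mathbb E\big[(-1)^{Y-j}|Y-j|\big]=-2^{1-r}\binom{r-2}{j-1},$$
and the same identity holds for $j'$.

On the integers, $|y-sp|=(1-\phi)|y-j|+\phi|y-j'|$. The conditioning thus lowers $\mathbb E|Y-sp|$ by
$$2^{1-r}\left[(1-\phi)\binom{r-2}{j-1}-\phi\binom{r-2}{j'-1}\right].$$
We have $|j-r/2|\le\sqrt s/2+\frac14$ and $ps\le r\le s$. Uniformly over typical $r$, the ratio of the two binomial coefficients therefore tends to 1. By the de Moivre–Laplace theorem, each of them is $\Theta_p(2^r/\sqrt s)$. Since $\phi\le\frac14$, the decrease is $\Omega_p(1/\sqrt s)$.

Averaging over $r$ and using $\xi(S)=(Y-sp)/(2pq)$ completes the proof. □

Run Algorithm 1 with this $\pi$. By Eq. (3), the pool contributes $o(1)$ to the chance level, so
$$\delta^*(C')\to\beta+\alpha\,m(s)/s. \tag{6}$$
Take $\alpha=1$ and $\beta=0$, and give each class the original row of its first user. By Lemmas 1 and 4, the gain is at least $cs^{-3/2}-o(1)$ and the leak is at most $\rho^{ps}/p+o(1)$. Choosing the largest admissible $s\le(c/\Delta)^{2/3}$ proves the upper bound. □

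### A.7 Proof of Theorem 5

Let $S$ be a class of $C'$ of size $s$. On the item $i$, the common row of $S$ disagrees with at least
$$\frac12\Big(s-\Big|\sum_{u\in S}(2i_u-1)\Big|\Big)$$
of the original rows. Since $p=\frac12$, the average of this quantity over $i\in\{0,1\}^U$ is $(s-m(s))/2$. There are $2k$ items, and $\mu_2$ counts half of the disagreements. The class therefore costs at least $k(s-m(s))/2$. Summing over the classes gives
$$\frac{\mathrm{dist}(C,C')}{kN}\ \ge\ \frac{1-\delta^*(C')}2. \tag{7}$$

For any partition of $U$, equality is achieved by giving each class the majority of its rows, with ties decided by its first user. Such a row takes opposite values on an item and on its complement, so it has exactly $k$ ones. The rows of different classes are non-constant functions of disjoint sets of coordinates, so they are distinct. We use these rows in Step 5 of Algorithm 1.

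With $\alpha=0$ and $\beta=1-2\varepsilon$, Lemma 1 and Eqs. (6) and (7) give $\Gamma(\varepsilon,\varepsilon)=0$.

Next, suppose that a post-processor attains ε at price at most $\varepsilon-\Delta+o(1)$. By Eqs. (2) and (7), its gain is at least $2\Delta-o(1)$. Theorem 3 then gives
$$\Gamma(\varepsilon,\varepsilon-\Delta)\ge\Delta\,(\rho/2)^{A\Delta^{-2/3}}.$$

Finally, take $\pi$ from Lemma 4 with $s$ even and large, so that $m_\pi/s\le s^{-1/2}\le1-2\varepsilon$. Set
$$\alpha=\frac{2\varepsilon}{1-m_\pi/s}\in[2\varepsilon,1],\qquad\beta=1-\alpha.$$
Then $\beta+\alpha m_\pi/s=1-2\varepsilon$. By Lemma 1, Algorithm 1 attains ε with leak at most $2\rho^{s/2}+o(1)$. By Eq. (6) and the equality case of Eq. (7), its price tends to
$$\varepsilon-\frac{\alpha\,(m(s)-m_\pi)}{2s}\ \le\ \varepsilon-c\,\varepsilon\,s^{-3/2}.$$
Choosing the largest even $s\le(c\varepsilon/\Delta)^{2/3}$ gives $\Gamma(\varepsilon,\varepsilon-\Delta)\le\exp(-\Omega(\Delta^{-2/3}))$. □
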